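\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\declaretheorem[name=Theorem]{theorem}

\def\R{\mathbb{R}}
\def\mR{\mathcal{R}}
\def\mF{\mathcal{F}}
\def\fl{\mF_{\lambda}}
\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}

\title{A Mean Value Proof of Convergence for Personalized Federated Learning with Attention-based Client Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized federated learning trains one model per client while letting similar clients help one another. The \textsc{FedACS} method of Chen, Li and Shen alternates between a collaboration regularizer and the local losses, and its convergence theorem was derived through a Moreau envelope. We prove the theorem from the mean value theorem and one identity between three vectors. The proof needs no envelope, no descent lemma and no smallness condition on the step sizes. A single inequality gives both conclusions, with a smaller leading term and an explicit remainder valid for every number of rounds. Like the original proof, ours concerns the gradient form of the server update. A two-client example shows that the theorem fails for the thresholded average used in the implementation.
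\end{abstract}

\section{Introduction}

In federated learning, clients train models together without pooling their data. When their data distributions differ, one shared model may serve them poorly, and personalized federated learning (PFL) gives each client a model of its own. In \textsc{FedAMP}, \citet{huang} couple these models by a pairwise regularizer, and alternate a gradient step on the regularizer with a proximal step on the local losses. In \textsc{FedACS}, \citet{chen} replace the proximal step by a gradient step. Their main theorem bounds the smallest squared gradient norm over $K$ rounds by $\mathcal{O}(1/\sqrt K)$, without convexity. It also asserts that, under diminishing step sizes, the gradients tend to zero along a subsequence.

Two lines of analysis are available for such methods. \citet{chen}, following \citet{huang}, track a Moreau envelope of the objective, a technique developed for weakly convex problems by \citet{davis} and applied to incremental methods by \citet{li}. The older line regards a round as one gradient step with an error proportional to the step size \citep{solodov,bt}. Its finite-time form is due to \citet{nguyen} and \citet{mishchenko}. It is the shortest earlier route that we know, and the closest to ours. It starts from the descent lemma and discards a quadratic term once the step size is small enough. Table~\ref{tab:proofs} lists what each approach uses.

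\begin{table}[h]
\caption{Ingredients of the three arguments.}
\label{tab:proofs}
\centering
\begin{tabular}{l|ccc}
\toprule
 & \citet{chen} & Gradient with errors & This paper\\
\midrule
Envelope and proximal points & yes & no & no\\
Quadratic bound on function values & yes & yes & no\\
Separate treatment of large steps & no & yes & no\\
Recursions to be summed & two & one & one\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we keep the view of a round as a perturbed gradient step, but we write the change in the objective exactly. By the mean value theorem, the decrease in a round with step size $\beta$ equals $\beta\langle P,D\rangle$, where $P$ and $D$ both lie within $\mathcal{O}(\beta)$ of the current gradient $G$. Any two such vectors satisfy $2\langle P,D\rangle\ge\|G\|^2-\mathcal{O}(\beta^2)$. Summing over the rounds proves the theorem. The complete argument is in Appendix~\ref{app:proof}.

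\section{Personalized Federated Learning}

\subsection{Formulation}

Client $i\in\{1,\dots,n\}$ has a model $w_i\in\R^d$ and a loss $\mathbb{F}_i$. Write $W=[w_1,\dots,w_n]$, and give such matrices the Frobenius inner product and norm. For $\lambda>0$, the PFL problem is
\begin{equation}
\min_W\ \fl(W)=\mF(W)+\lambda\mR(W),\qquad \mF(W)=\sum_{i=1}^n\mathbb{F}_i(w_i). \label{optim}
\end{equation}
As in \citet{chen}, its optimal value $\fl^*$ is finite. Their main example of a regularizer is $\mR(W)=\sum_{i,j}s_{ij}\|w_i-w_j\|^2$, with similarity scores $s_{ij}$. We use no special form of $\mF$ or $\mR$.

\subsection{The method: \textsc{FedACS}}

In round $k$, the server computes an intermediate matrix $U^k$, from which the clients take a local step:
\begin{align}
U^k&=W^{k-1}-\alpha_k\nabla\mR(W^{k-1}), \label{Uup}\\
W^k&=U^k-\beta_k\nabla\mF(U^k). \label{Wup}
\end{align}
Both parts of the convergence theorem take $\alpha_k=\lambda\beta_k>0$.

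This is the recursion that \citet{chen} analyze in their proof. Their pseudocode samples clients and replaces \eqref{Uup} by a thresholded average that does not involve $\alpha_k$. Their theorem has to be read as a statement about \eqref{Uup}--\eqref{Wup}, because both of its conclusions fail for the thresholded average (Appendix~\ref{app:example}).

\subsection{Relation to earlier analyses}

The envelope argument studies $\min_Z\{\fl(Z)+2L\|Z-W\|^2\}$, where $L$ is the smoothness constant. It estimates this function after each half of a round and compares the two minimizers by a stability bound from \citet{huang}. It then derives a separate recursion for each conclusion, and converts distances to minimizers back into gradients. We need none of these steps. That argument also uses gradient bounds at $U^k$ and at the minimizers, whereas we use them only at the iterates $W^k$, where they are assumed.

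The recursion \eqref{Uup}--\eqref{Wup} is an incremental gradient method with two components. The nonconvex theorems of \citet{nguyen} and \citet{mishchenko} assume a variance bound on the whole space (Assumption 2 in each paper), which is not among the hypotheses here. Their method can nevertheless be adapted. If $\nabla\fl$ is $M$-Lipschitz, the descent lemma, polarization and a bound on the gradient error give a one-round inequality for $\beta_k\le1/M$. Short horizons and the initial rounds of a diminishing schedule are then treated separately.

From this literature we take the comparison of the update direction with the full gradient, and the aim of a telescoping inequality with cubic error. Our two tools, the mean value theorem and the four-point identity for inner products, are textbook facts. What we add is that together they replace the descent lemma and remove the step-size threshold with its two extra cases. This saving is more modest than the saving over the envelope argument.

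\subsection{Convergence analysis of \textsc{FedACS}}

The definition and the assumption below are those of \citet{chen}, written for differentiable $\mF$.

\mypara{Definition 1.} We call $W$ an $\epsilon$-approximate first-order stationary point of \eqref{optim} when $\|\nabla\fl(W)\|\le\epsilon$.

\mypara{Assumption 1.} For some $B>0$, all iterates satisfy $\|\nabla\mF(W^k)\|\le B$ and $\|\nabla\mR(W^k)\|\le B/\lambda$.

\begin{restatable}{theorem}{maintheory}\label{thm:main}
Let $\mF$ and $\mR$ be differentiable with $L$-Lipschitz gradients, and put $M=(1+\lambda)L$. Let the iterates follow \eqref{Uup}--\eqref{Wup} with $\alpha_k=\lambda\beta_k>0$ and satisfy Assumption 1.
\begin{enumerate}
\item[(i)] If $K\ge1$ and $\beta_1=\dots=\beta_K=1/\sqrt K$, then
\[
\min_{0\le k\le K}\|\nabla\fl(W^k)\|^2\le
\frac{2\big(\fl(W^0)-\fl^*\big)}{\sqrt K}+\frac{L^2B^2+M^2B^2(2+L)^2}{K}.
\]
\item[(ii)] If $\sum_{k=1}^\infty\alpha_k=\infty$ and $\sum_{k=1}^\infty\alpha_k^2<\infty$, then
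$\liminf_{k\to\infty}\|\nabla\fl(W^k)\|=0$.
\end{enumerate}
\end{restatable}

\mypara{Remark 1.} Since $\fl(W^0)\ge\fl^*$, part (i) implies the bound
\[
\frac{6\big(\fl(W^0)-\fl^*+16LB^2\big)}{\sqrt K}+\mathcal{O}\Big(\frac1K\Big)
\]
of \citet[Theorem 1]{chen}, and part (ii) is their second conclusion. In particular, an $\epsilon$-approximate stationary point occurs within $\mathcal{O}(\epsilon^{-4})$ rounds.

\mypara{Remark 2.} The original statement gives $\nabla\mR$ the modulus $L$, while the original proof uses $L/\lambda$. Our proof covers both conventions. It uses the smoothness of $\mR$ only through the Lipschitz modulus $M$ of $\nabla\fl$, so under the second convention one takes $M=2L$.

\section{Conclusion}

We proved the convergence theorem of \textsc{FedACS} by following the objective itself. The mean value theorem turns its decrease in a round into an inner product, and one identity compares that inner product with the squared gradient norm. The resulting inequality holds in every round and for every bounded schedule, so a single summation handles both constant and diminishing step sizes.

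\begin{thebibliography}{9}

\bibitem[Bertsekas and Tsitsiklis(2000)]{bt}
D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[Chen et~al.(2023)]{chen}
Z.~Chen, J.~Li, and C.~Shen.
Personalized federated learning with attention-based client selection.
arXiv:2312.15148, 2023.

\bibitem[Davis and Drusvyatskiy(2019)]{davis}
D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
\emph{SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem[Huang et~al.(2021)]{huang}
Y.~Huang, L.~Chu, Z.~Zhou, L.~Wang, J.~Liu, J.~Pei, and Y.~Zhang.
Personalized cross-silo federated learning on non-IID data.
In \emph{AAAI}, 2021. arXiv:2007.03797.

\bibitem[Li et~al.(2019)]{li}
X.~Li, Z.~Zhu, A.~M.-C. So, and J.~D. Lee.
Incremental methods for weakly convex optimization.
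arXiv:1907.11687, 2019.

\bibitem[Mishchenko et~al.(2020)]{mishchenko}
K.~Mishchenko, A.~Khaled, and P.~Richt\'arik.
Random reshuffling: Simple analysis with vast improvements.
In \emph{NeurIPS}, 2020. arXiv:2006.05988.

\bibitem[Nguyen et~al.(2021)]{nguyen}
L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen, and M.~van Dijk.
A unified convergence analysis for shuffling-type gradient methods.
\emph{Journal of Machine Learning Research}, 22, 2021. arXiv:2002.08246.

\bibitem[Solodov(1998)]{solodov}
M.~V. Solodov.
Incremental gradient algorithms with stepsizes bounded away from zero.
\emph{Computational Optimization and Applications}, 11:23--35, 1998.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Missing Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\maintheory*

\begin{proof}
Let $b$ be an upper bound on the $\beta_k$: take $b=1$ in (i) and $b=\sup_k\beta_k<\infty$ in (ii). Fix a round $k$ and put
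\[
G=\nabla\fl(W^{k-1}),\qquad D=\nabla\mF(U^k)+\lambda\nabla\mR(W^{k-1}),
\]
so that $W^k=W^{k-1}-\beta_kD$. By the mean value theorem,
\[
\fl(W^{k-1})-\fl(W^k)=\beta_k\langle P,D\rangle,
\]
where $P$ is the gradient of $\fl$ at a point of the segment from $W^{k-1}$ to $W^k$.

Assumption 1 gives $\|U^k-W^{k-1}\|\le B\beta_k$ and $\|G\|\le2B$. Since $\nabla\mF$ is $L$-Lipschitz and $\nabla\fl$ is $M$-Lipschitz,
\begin{align*}
\|D-G\|&=\|\nabla\mF(U^k)-\nabla\mF(W^{k-1})\|\le LB\beta_k,\\
\|P-G\|&\le M\beta_k\|D\|\le M\beta_k\big(\|G\|+\|D-G\|\big)\le MB(2+Lb)\beta_k.
\end{align*}
Expanding the squares shows that
\[
\|G\|^2=2\langle P,D\rangle+\|D-G\|^2+\|P-G\|^2-\|P+D-G\|^2.
\]
Hence $\|G\|^2\le2\langle P,D\rangle+C\beta_k^2$, where $C=L^2B^2+M^2B^2(2+Lb)^2$. Multiply by $\beta_k$ and sum over $k$. The terms $\beta_k\langle P,D\rangle$ telescope and $\fl(W^K)\ge\fl^*$, so
\begin{equation}
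\sum_{k=1}^K\beta_k\|\nabla\fl(W^{k-1})\|^2\le2\big(\fl(W^0)-\fl^*\big)+C\sum_{k=1}^K\beta_k^3. \label{sum}
\end{equation}

In (i), $\sum_{k=1}^K\beta_k=\sqrt K$ and $\sum_{k=1}^K\beta_k^3=1/\sqrt K$, so dividing \eqref{sum} by $\sqrt K$ gives the bound. In (ii), $\sum_k\beta_k^3\le b\sum_k\beta_k^2<\infty$, so the left side of \eqref{sum} stays bounded as $K\to\infty$. Since $\sum_k\beta_k=\infty$, this forces $\liminf_{k\to\infty}\|\nabla\fl(W^k)\|=0$.
\end{proof}

\subsection{The thresholded average}\label{app:example}

This example concerns only the reading of the theorem and is not used in its proof. The pseudocode of \citet{chen} computes the cosine similarities $s_{ij}$ of the current models, takes the $p$-quantile $\delta$ of all these numbers, and replaces \eqref{Uup} by
\[
u_i^k=\frac{\sum_{j:\,s_{ij}>\delta}s_{ij}\,w_j^{k-1}}{\sum_{j:\,s_{ij}>\delta}s_{ij}}.
\]
Take two clients, both always participating, with $\lambda=1$ and $p=1/4$. Choose unit vectors $v_1,v_2\in\R^2$ with $\langle v_1,v_2\rangle=1/2$, and let $\mathbb{F}_i(w)=\frac12\|w-v_i\|^2$ and $W^0=[v_1,v_2]$.

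The four similarities are $\frac12,\frac12,1,1$, so $\delta=\frac12$ and each client retains only its own model. That model minimizes its loss. Therefore $W^k=W^0$ for all $k$ and all step sizes, and the scores never change. The regularizer with these scores is $\mR(W)=\|w_1-w_2\|^2$. The smoothness hypothesis and Assumption 1 hold with $L=4$ and $B=\sqrt8$, and $\fl\ge0$. Yet
\[
\|\nabla\fl(W^k)\|^2=8\|v_1-v_2\|^2=8\qquad\text{for every }k,
\]
so both conclusions fail for this update.

\end{document}
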